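\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\corner}{corner}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Ch}{Ch}

\title{The Hereditary Hull of a Cutting Plane Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A cutting-plane procedure is \emph{hereditary} if it commutes with passing to a face. Cornu\'ejols and Patil showed that several classical procedures are not. We ask what such a procedure becomes when it is strengthened just enough to be hereditary, and we call the result its \emph{hereditary hull}. The hull of Gomory's fractional cuts is the Chv\'atal closure, the hull of his mixed-integer cuts is the split closure, and the hull of the corner closure is the mixed-integer hull itself. We also compute the hull of the Dantzig cuts from feasible bases, and show that the mixed-integer Chv\'atal and $+$-cut closures have none. For the corner closure we find the exact codimension at which the collapse occurs. A face with $p \geq 1$ integer and $q$ continuous dimensions is cut down to its mixed-integer hull by the corner closure of a polyhedron with $(q+1)2^p-2(p+q)$ additional variables, and fewer do not suffice in general. In particular, the corner closure is hereditary up to dimension three and not in dimension four, which answers a question of Cornu\'ejols and Patil. The proof uses a sharp Helly-type theorem: a mixed-integer hull in $\Z^p\times\R^q$ is determined by the subsystems with at most $(q+1)2^p-p-q$ inequalities.
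\end{abstract}

\section{Introduction}\label{sec:intro}

A cutting-plane procedure $\Gamma$ replaces a polyhedron $P$ by a closed convex subset $\Gamma(P)$, its \emph{closure}, that has the same mixed-integer points. Arguments about closures often descend to a face $F$ of $P$. They then need to know that it makes no difference whether one cuts before or after descending, that is,
$$\Gamma(F)=\Gamma(P)\cap F.$$
Following \cite{CP26}, we call $\Gamma$ \emph{hereditary} when this identity always holds. For a problem in standard form, it says that variables fixed at zero can be deleted before or after the cuts are generated, with the same outcome.

\cite{CP26} sort the classical procedures into those that are hereditary and those that are not. They also repair one of the failures: Dantzig cuts become hereditary once infeasible bases are allowed. This suggests a general question. \emph{How much stronger must a procedure become in order to be hereditary?}

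Call $\Delta$ a \emph{strengthening} of $\Gamma$ if $\Delta(P)\subseteq\Gamma(P)$ for all $P$. The \emph{hereditary hull} of $\Gamma$ is a hereditary strengthening $\Gamma^*$ of $\Gamma$ such that every hereditary strengthening of $\Gamma$ also strengthens $\Gamma^*$. It is unique if it exists. We decide whether it exists, and identify it when it does, for every non-hereditary procedure in \cite{CP26} and for several others.

\subsection{Literature Review}

The hereditary property of the Chv\'atal closure (\cite{Chv73}) goes back to \cite{Sch80}. A version of it is an axiom in the framework of \cite{PS10}. The closest work to ours is \cite{CP26}, which proves the property for the split closure and for several hierarchies, and refutes it for Gomory fractional cuts, mixed-integer Chv\'atal cuts, $+$-cuts, and Dantzig cuts from feasible bases. That paper ends by asking for a structural account of the Chv\'atal closure, and by asking whether the intersection of all corner polyhedra is hereditary. To our knowledge, weakest hereditary strengthenings have not been considered before.

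\cite{CL01} compare the closures obtained from feasible bases, from all bases, and from arbitrary combinations of the equations, and show that they differ in general. With arbitrary combinations, fractional cuts give the Chv\'atal closure, and mixed-integer cuts give the split closure of \cite{CKS90} (see also \cite{NW90}). We use these two facts. The idea of studying a problem as a face of one with more columns is that of the master polyhedra of \cite{Gom69}.

Intersections of corner polyhedra were studied by \cite{Bel74} and \cite{BF75}. They give the integer hull in dimension two but not in dimension three; see \cite{BJ21} for an account and a new proof of the planar case. With one integer variable they give the mixed-integer hull, because the split closure can be computed basis by basis (\cite{ACL05}). The Helly-type theorems of \cite{Doi73}, \cite{Bel77}, \cite{Sca77}, and \cite{Hof79} imply that an inequality valid for a nonempty mixed-integer linear set in $\Z^p\times\R^q$ follows from integrality and $(q+1)2^p-1$ of the constraints. We find the exact number needed to recover the hull. The memorandum of \cite{Bel74} also treats generalized corner polyhedra for pure integer programs in higher dimension. We know it only through its abstract and through \cite{BJ21}, so we claim no priority for these relaxations or for the case $q=0$ of Theorem~\ref{thm:helly}.

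\subsection{Our Contributions and Outline}

Our first contribution is the following table. Theorem~\ref{thm:hull} gives a sufficient condition for the hull to exist, together with a formula for it, and Theorem~\ref{thm:nohull} gives an obstruction. The first two lines characterize the Chv\'atal and split closures by the hereditary property: they are what Gomory's two tableau procedures are forced to become.

\begin{center}
\begin{tabular}{lll}
\toprule
Procedure & Hereditary hull & Result\\
\midrule
Gomory fractional cuts & Chv\'atal closure & Corollary~\ref{cor:chvatal}\\
Gomory mixed-integer cuts & split closure & Corollary~\ref{cor:split}\\
Dantzig cuts from feasible bases & the closure \eqref{eq:dantzig-hull} & Corollary~\ref{cor:dantzig}\\
one-row corner cuts & integer hull, for polytopes & Corollary~\ref{cor:row}\\
all corner cuts & mixed-integer hull & Theorem~\ref{thm:threshold}\\
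mixed-integer Chv\'atal cuts, $+$-cuts & does not exist & Corollary~\ref{cor:nohull}\\
\bottomrule
\end{tabular}
\end{center}

Our second contribution is quantitative. Theorem~\ref{thm:kcolumns} describes exactly how deeply the corner closure can cut into a face obtained by fixing $k$ variables at zero. Theorem~\ref{thm:threshold} gives the least $k$ that always yields the mixed-integer hull. For a pure integer face of dimension $d$ it is $2^d-2d$, however many constraints there are. No such bound holds for fractional cuts, even when $d=1$ (Proposition~\ref{prop:mcolumns}). Our third contribution is the Helly-type result behind this count, Theorem~\ref{thm:helly}.

Section~\ref{sec:hull} constructs the hull, and Section~\ref{sec:tableau} computes it for cuts read from a simplex tableau. Section~\ref{sec:nohull} treats the procedures that have no hull. Section~\ref{sec:corner} is devoted to the corner closure.

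\subsection{Notation}

Outside Section~\ref{sec:nohull}, procedures act on \emph{systems} in standard form,
$$P=\{x\in\R^n_+ : Ax=b\},$$
where $A\in\Q^{m\times n}$ has rank $m$ and columns $a^1,\dots,a^n$, and $b\in\Q^m$. A set $I\subseteq[n]:=\{1,\dots,n\}$ indexes the integer variables, and the symbol $P$ carries the data $(A,b,I)$ with it. A point is \emph{mixed-integer} if $x_j\in\Z$ for $j\in I$, and $P_I$ is the convex hull of the mixed-integer points of $P$. A \emph{procedure} assigns to each system a closed convex set with $P_I\subseteq\Gamma(P)\subseteq P$, in a way that does not depend on the order of the columns. When a procedure is defined only for pure integer systems, all systems under discussion are pure integer.

A basis $B$ of $A$ has nonbasic set $N=[n]\setminus B$ and basic solution $x^B$, with basic coordinates $\bar b_i$. It is \emph{feasible} if $x^B\geq0$. A set $T\subseteq[n]$ is \emph{independent} if its columns are linearly independent. For any $T\subseteq[n]$, let
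$$P(T):=\{x\in\R^n: Ax=b,\ x_j\geq0 \text{ for } j\notin T\},$$
and let $\corner(T)$ be the convex hull of the mixed-integer points of $P(T)$. For a basis, this is the corner polyhedron of \cite{Gom69}. We write $\{\alpha\}=\alpha-\floor{\alpha}$ for the fractional part of a number and $e^j$ for a unit vector.

\section{Extensions and the Hereditary Hull}\label{sec:hull}

\subsection{Extensions}

An \emph{extension of $P$ by $k\geq0$ columns} is a system
$$P[A']:=\{(x,y)\in\R^{n+k}_+ : Ax+A'y=b\},\qquad A'\in\Q^{m\times k},$$
in which each new variable is declared integer or continuous. In all the extensions we construct, the new variables are integer. For $X\subseteq\R^{n+k}$, put $X|_P:=\{x:(x,0)\in X\}$. Then $P$ is the face $y=0$ of each of its extensions $Q$, and we say that $\Gamma$ is hereditary if
$$\Gamma(Q)|_P=\Gamma(P)\quad\text{for every system $P$ and every extension $Q$ of $P$.}$$

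In \citet[Section 5.1]{CP26}, a face is described by adding equations $x_j=0$, each of which raises the rank by one. This rank condition says that the remaining columns have rank $m$, and the added equations only contribute trivial rows to the tableaux. Our convention is to delete these variables instead. If $P$ contains a strictly positive point, then each new column raises the dimension by one, and $P$ is a face of codimension $k$. We do not exclude systems without such a point, but all our examples in standard form have one.

We say that $\Gamma$ has the \emph{lifting property} if $\Gamma(Q)|_P\subseteq\Gamma(P)$ for every extension $Q$ of every system $P$. This is the inclusion that \citet[Theorem 2(a)]{CP26} derive from their lifting condition.

\subsection{Existence of the Hull}

\begin{theorem}\label{thm:hull}
A procedure $\Gamma$ with the lifting property has a hereditary hull, given by
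\begin{align}
\Gamma^*(P)=\bigcap_{Q \text{ extension of } P}\Gamma(Q)|_P. \label{eq:hull}
\end{align}
\end{theorem}

\begin{proof}
Define $\Gamma^*$ by \eqref{eq:hull}. Each set in the intersection is closed and convex and contains $P_I$, and one of them is $\Gamma(P)$. Thus $\Gamma^*$ is a strengthening of $\Gamma$. If $\Delta$ is a hereditary strengthening of $\Gamma$, then $\Delta(P)=\Delta(Q)|_P\subseteq\Gamma(Q)|_P$ for every extension $Q$, so $\Delta(P)\subseteq\Gamma^*(P)$.

It remains to show that $\Gamma^*$ is hereditary. For $Q=P[A']$,
$$\Gamma^*(Q)|_P=\bigcap_{A''}\Gamma(P[A',A''])|_P .$$
Each $P[A',A'']$ is an extension of $P$, so the right side contains $\Gamma^*(P)$. It is also an extension of $P[A'']$, so the lifting property gives $\Gamma(P[A',A''])|_P\subseteq\Gamma(P[A''])|_P$. Intersecting over all $A''$ shows that the right side is contained in $\Gamma^*(P)$.
\end{proof}

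\section{The Hereditary Hulls of Tableau Procedures}\label{sec:tableau}

We first recall the procedures. Consider an equation $\sum_j\alpha_jx_j=\beta$ with $f_0:=\{\beta\}>0$, and let $f_j:=\{\alpha_j\}$. In the pure integer case, its \emph{fractional cut} is $\sum_jf_jx_j\geq f_0$. In general, its \emph{mixed-integer cut} is
\begin{align}
\sum_{j\in I}\min\Big(\frac{f_j}{f_0},\frac{1-f_j}{1-f_0}\Big)x_j+\sum_{j\notin I}\max\Big(\frac{\alpha_j}{f_0},\frac{-\alpha_j}{1-f_0}\Big)x_j\geq1. \label{eq:gmi}
\end{align}
The closures $G_B(P)$ and $M_B(P)$ are obtained by adding to $P$ the fractional and the mixed-integer cuts, respectively, of all tableau rows whose basic variable is integer-restricted and has a fractional value. The closure $D_B(P)$ of a pure integer system is obtained by adding the \emph{Dantzig cuts} $\sum_{j\in N}x_j\geq1$ of all bases with $x^B\notin\Z^n$. Using only feasible bases gives $G_{FB}$, $M_{FB}$, and $D_{FB}$. Finally, the \emph{corner closure} and, for pure integer systems, the \emph{one-row corner closure} are
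\begin{align*}
\Cor(P)&:=P\cap\bigcap_{B}\corner(B),\\
\Row(P)&:=P\cap\bigcap_{B \text{ feasible}}\ \bigcap_{i\in B}\conv\{x\in P(B): x_j\in\Z \text{ for } j\in N\cup\{i\}\}.
\end{align*}

\begin{lemma}\label{lem:lifting}
All of these procedures have the lifting property.
\end{lemma}

\begin{proof}
A basis $B$ of $P$ is a basis of every extension, with basic solution $(x^B,0)$. Its tableau rows only acquire terms in $y$. Setting $y=0$ in its fractional, mixed-integer, or Dantzig cuts therefore returns the corresponding cuts of $P$. For $\Cor$ and $\Row$, the variables $y$ are nonbasic and hence nonnegative, so a convex combination with $y=0$ uses only points with $y=0$.
\end{proof}

Theorem~\ref{thm:hull} thus applies. The next observation shows which tableau rows can occur in \eqref{eq:hull}.

\begin{lemma}\label{lem:row}
Let $u\in\Q^m$ satisfy $ub>0$. There is an extension of $P$ by $m$ columns in which the new variables form a feasible basis with tableau row $y_1+uAx=ub$.
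\end{lemma}

\begin{proof}
The set $\{v: vb>0\}$ is open, so there is a nonsingular $U\in\Q^{m\times m}$ with first row $u$ and $Ub>0$. In $P[U^{-1}]$, the tableau of the new variables is $y+UAx=Ub$.
\end{proof}

\subsection{Gomory Fractional Cuts}

The Chv\'atal closure $\Ch(P)$ of a pure integer system consists of the points of $P$ that satisfy $\pi x\leq\floor{\delta}$ whenever $\pi\in\Z^n$ and $\pi x\leq\delta$ is valid for $P$. By linear programming duality, it suffices to use the inequalities $\floor{uA}x\leq\floor{ub}$ for $u\in\Q^m$. On $P$, these read
\begin{align}
\sum_{j=1}^n\{ua^j\}\,x_j\geq\{ub\}. \label{eq:cg}
\end{align}

\begin{corollary}[Fractional cuts]\label{cor:chvatal}
The hereditary hull of both $G_B$ and $G_{FB}$ is the Chv\'atal closure.
\end{corollary}

\begin{proof}
A tableau row of an extension has the form $u(Ax+A'y)=ub$, and at $y=0$ its fractional cut is \eqref{eq:cg}. Hence $\Ch(P)\subseteq G_B^*(P)\subseteq G_{FB}^*(P)$.

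Conversely, let $u\in\Q^m$ with $ub\notin\Z$, so that $b\neq0$. Add to $u$ a large positive multiple of $b^\top$ whose products with $A$ and $b$ are integral. This leaves \eqref{eq:cg} unchanged and makes $ub$ positive. By Lemma~\ref{lem:row}, \eqref{eq:cg} is then a fractional cut from a feasible basis of an extension.
\end{proof}

\begin{remark}
Finitely many inequalities \eqref{eq:cg} define $\Ch(P)$ (\cite{Sch80}). Appending the columns for all of them at once gives a single extension $Q$ with $G_{FB}(Q)|_P=\Ch(P)$. Thus the Chv\'atal closure of every system is a face of a Gomory fractional closure.
\end{remark}

The proof spends $m$ columns on each cut. This cannot be improved, even in dimension one.

\begin{proposition}\label{prop:mcolumns}
For every $m\geq1$, there are a one-dimensional pure integer system $P$ with $m$ equations and a point $z\notin\Ch(P)$ such that $z\in G_B(Q)|_P$ for every extension $Q$ by fewer than $m$ columns.
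\end{proposition}

\begin{proof}
Let $n=m+1$. Choose distinct odd primes $\rho_2,\dots,\rho_n$ and a prime $\rho_1>1+\rho_2\cdots\rho_n$. Let $\beta_j=\pm\prod_{l\neq j}\rho_l$, with signs chosen so that $\beta_1<0$ and
$$\beta_j\not\equiv1\pmod{\rho_j}\quad\text{for all } j.$$
For $j=1$ this holds because $0<1-\beta_1<\rho_1$. For $j\geq2$, at least one sign works because $\rho_j$ is odd. Put $\alpha_1=|\beta_1|-1$ and $\alpha_j=|\beta_j|$ for $j\geq2$, and let $Ax=b$ describe the line $\{\alpha+\theta\beta:\theta\in\R\}$. Then $P$ corresponds to an interval of values $\theta$ that contains $0$ and has right endpoint $\tau=1-1/|\beta_1|\in[\frac23,1)$. The numbers $\beta_j$ have no common divisor, so some $\pi\in\Z^n$ has $\pi\beta=1$, and this gives the Chv\'atal inequality $\theta\leq0$. Hence $z:=\alpha+\beta/3$ lies in $P\setminus\Ch(P)$.

Every basis of an extension by fewer than $m$ columns contains some $i\in[n]$. Each of its rows $u(Ax+A'y)=ub$ therefore has $ua^i\in\{0,1\}$. Let $\pi=\floor{uA}$ and $s=\pi\beta$. Since $s\equiv\pi_i\beta_i\not\equiv1\pmod{\rho_i}$, we have $s\neq1$. On $P$, the fractional cut of the row reads $s\theta\leq\floor{ub-\pi\alpha}$. As $\pi x\leq ub$ is valid for $P$, we have $ub-\pi\alpha\geq\max(0,s\tau)$. If $s\leq0$, then $\theta=\frac13$ satisfies the cut. If $s\geq2$, it does so because $\floor{s\tau}\geq\floor{s/2}\geq s/3$.
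\end{proof}

\subsection{Gomory Mixed-Integer Cuts}

The split closure of $P$ is the set of points of $P$ that satisfy the mixed-integer cuts of all equations $uAx=ub$ with $u\in\Q^m$ and $ub\notin\Z$ (\cite{NW90}, \cite{CL01}; rational multipliers suffice by \cite{ACL05}).

\begin{corollary}[Mixed-integer cuts]\label{cor:split}
The hereditary hull of both $M_B$ and $M_{FB}$ is the split closure.
\end{corollary}

\begin{proof}
At $y=0$, the mixed-integer cut of a row $u(Ax+A'y)=ub$ is that of $uAx=ub$. Hence the split closure is contained in $M_B^*(P)\subseteq M_{FB}^*(P)$. Conversely, \eqref{eq:gmi} does not change when the equation is multiplied by $-1$. We may therefore assume $ub>0$ and apply Lemma~\ref{lem:row}.
\end{proof}

\subsection{Dantzig Cuts from Feasible Bases}

Here the hull is reached with a single new column, namely $2b$.

\begin{corollary}[Dantzig cuts]\label{cor:dantzig}
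Both $D_{FB}^*(P)$ and $D_{FB}(P[2b])|_P$ are equal to
\begin{align}
D_{FB}(P)\cap\Big\{x: x_i+\sum_{j\in N}x_j\geq1 \text{ for all bases $B$ and all $i\in B$ with $\bar b_i\neq0$}\Big\}. \label{eq:dantzig-hull}
\end{align}
\end{corollary}

\begin{proof}
Denote the set \eqref{eq:dantzig-hull} by $X$. If $\bar b_i\neq0$, then replacing column $i$ of $B$ by $2b$ gives a basis of $P[2b]$ with basic solution $x=0$, $y=\frac12$. Its Dantzig cut is $x_i+\sum_{j\in N}x_j\geq1$. With Lemma~\ref{lem:lifting}, this gives $D_{FB}^*(P)\subseteq D_{FB}(P[2b])|_P\subseteq X$.

Now let $B'$ be a feasible basis of any extension, with a fractional basic solution, and let $T=B'\cap[n]$. We must show that $\sum_{j\in[n]\setminus T}x_j\geq1$ holds on $X$. Extend $T$ to a basis $B$ of $A$. If $\bar b_i\neq0$ for some $i\in B\setminus T$, we are done, since $N\cup\{i\}\subseteq[n]\setminus T$. Otherwise $(x^B,0)$ is supported on $B'$ and is thus its basic solution. Then $B$ is feasible and $x^B$ is fractional, so $\sum_{j\in N}x_j\geq1$ holds on $D_{FB}(P)$.
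\end{proof}

The repair of \cite{CP26}, which passes from $D_{FB}$ to $D_B$, therefore does more than is necessary.

\begin{example}
Let $P=\{x\in\R^2_+:5x_1-2x_2=1\}$. Then $(\frac35,1)\in D_{FB}^*(P)\setminus D_B(P)$.
\end{example}

Indeed, the cuts in \eqref{eq:dantzig-hull} are $x_2\geq1$ and $x_1+x_2\geq1$, whereas the infeasible basis $\{2\}$ gives the cut $x_1\geq1$ of $D_B(P)$.

\subsection{One-Row Corner Cuts}

The fractional and mixed-integer cuts are two particular inequalities derived from one tableau row. If all such inequalities are allowed, the hull of a polytope is as small as it can be. The proof uses the classical aggregation of several equations into one (see \cite{Bra71}).

\begin{corollary}[One-row corner cuts]\label{cor:row}
If the pure integer system $P$ is bounded, then $\Row^*(P)=P_I$.
\end{corollary}

\begin{proof}
We may assume that $P$ contains a nonzero point. Since $P$ is bounded, Gordan's theorem gives $u^0$ with $u^0A>0$, and then $u^0b>0$. For $u$ in a small ball around $u^0$, we have $uA>0$ and $ub>0$, and the solutions $x\in\Z^n_+$ of $uAx=ub$ lie in one fixed finite set. Choosing a rational $u$ in the ball outside finitely many hyperplanes, we ensure that all these solutions satisfy $Ax=b$. Scale $u$ so that $0<ub<1$, and take the row $y_1+uAx=ub$ of Lemma~\ref{lem:row}. Its solutions with $x\in\Z^n_+$ and $y_1\in\Z$ have $y_1\leq0$. A convex combination of them with $y_1=0$ therefore uses only points with $uAx=ub$, and these are integer points of $P$.
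\end{proof}

\section{Cutting-Plane Procedures Without a Hereditary Hull}\label{sec:nohull}

The mixed-integer Chv\'atal and $+$-cut closures fail to be hereditary in the opposite way: the face receives more cuts than the polytope provides. Neither depends on the description of the polytope. In this section, accordingly, a procedure assigns a closed convex set with $P_I\subseteq\Gamma(P)\subseteq P$ to each rational polytope $P\subseteq[0,1]^n$, for fixed $n$ and $I$. It is hereditary if $\Gamma(F)=\Gamma(P)\cap F$ for all faces $F$, and \emph{monotone} if $P\subseteq Q$ implies $\Gamma(P)\subseteq\Gamma(Q)$.

\begin{theorem}\label{thm:nohull}
Let $\Gamma$ be monotone. If some polytope $P$ with $\Gamma(P)=P$ has a face $F$ with $\Gamma(F)\neq F$, then $\Gamma$ has no hereditary hull.
\end{theorem}

\begin{proof}
For $z$ in the relative interior of $P$, define
$$\Delta_z(Q):=\begin{cases}\conv(Q_I\cup\{z\}) & \text{if } P\subseteq Q,\\ Q_I & \text{otherwise.}\end{cases}$$
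This is a strengthening of $\Gamma$, since $P\subseteq Q$ implies $z\in\Gamma(P)\subseteq\Gamma(Q)$. Let $E$ be a face of $Q$. A convex combination of points of $Q$ lies in $E$ only if all the points with positive weight do. Moreover, since $z$ is in the relative interior of $P$, we have $P\subseteq E$ if and only if $P\subseteq Q$ and $z\in E$. Hence $\Delta_z(Q)\cap E=\Delta_z(E)$, and $\Delta_z$ is hereditary.

A hereditary hull $\Gamma^*$ would thus satisfy $z\in\Gamma^*(P)$ for all such $z$. As $\Gamma^*(P)$ is closed, $\Gamma^*(P)=P$. But then $F=\Gamma^*(F)\subseteq\Gamma(F)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:nohull}
The mixed-integer Chv\'atal closure and the $+$-cut closure have no hereditary hull.
\end{corollary}

\begin{proof}
In both procedures, a cut is admitted as soon as certain inequalities are valid for the polytope, so both are monotone. Examples 2 and 3 of \cite{CP26} provide, for the respective procedures, a polytope in the unit cube that equals its closure and has a face that does not.
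\end{proof}

\section{The Hereditary Hull of the Corner Closure}\label{sec:corner}

We begin with a negative answer to the last question of \cite{CP26}.

\begin{example}\label{ex:knapsack}
Consider the pure integer system
$$Q=\{(x,y)\in\R^5_+: 12x_1+16x_2+5x_3+x_4+21y=20\}$$
and its facet $P$ given by $y=0$. Then $\Cor(Q)|_P=P_I\neq\Cor(P)$.
\end{example}

Every solution with $x\in\Z^4_+$ and $y\in\Z$ has $y\leq0$. The corner polyhedron in which $y$ is basic therefore meets $y=0$ in $P_I$, and $\Cor(Q)|_P=P_I$. Let $h(x)=3x_1+4x_2+x_3$. On $P$ we have $4h(x)+x_3+x_4=20$, and $3x_1+4x_2=5$ has no solution in nonnegative integers. Hence $h\leq4$ on $P_I$. The point $z=\frac16(3,2,8,12)\in P$ has $h(z)=\frac{25}{6}$, so $z\notin P_I$. However, with the integer points $w^1=(1,0,1,3)$, $w^2=(0,1,0,4)$, and $w^3=(0,0,4,0)$ of $P$,
\begin{align*}
6z&=(-1,2,0,0)+4w^1+w^3, & 6z&=(3,-1,0,0)+3w^2+2w^3,\\
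6z&=(2,0,-1,1)+w^1+2w^2+2w^3, & 6z&=(0,0,5,-5)+3w^1+2w^2.
\end{align*}
These identities place $z$ in each of the four corner polyhedra of $P$.

The item $y$ is too large for the knapsack, yet its presence closes the whole integrality gap. In the rest of this section we show that large columns can always do this, and we count how many are needed.

\subsection{The Effect of $k$ New Columns}

For $k\geq0$, define
$$\Cor_k(P):=P\cap\bigcap\big\{\corner(T): T \text{ independent},\ |T|=\max(m-k,0)\big\}.$$
For $k\leq m$, each relaxation here keeps $k$ more sign constraints than a corner polyhedron does. In particular, $\Cor_0(P)=\Cor(P)$ and $\Cor_m(P)=P_I$.

We use two standard results. The mixed-integer hull of a rational polyhedron is a rational polyhedron, with the same recession cone if it is nonempty (\cite{Mey74}). A linear program with an optimal solution has optimal primal and dual solutions in which, for each inequality, exactly one of the slack and the multiplier is positive (\cite{GT56}). For rational data these solutions can be taken rational.

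\begin{lemma}\label{lem:scaling}
Let $T\subseteq[n]$ and $A'\in\Q^{m\times k}$. For a positive integer $\lambda$, let
$$X_\lambda:=\{(x,y)\in\R^n\times\Z^k: Ax+\lambda A'y=b,\ x_j\geq0 \text{ for } j\notin T,\ x_j\in\Z \text{ for } j\in I\}.$$
There is a positive integer $\lambda_0$ such that $\conv(X_\lambda)|_P=\corner(T)$ whenever $\lambda_0$ divides $\lambda$.
\end{lemma}

\begin{proof}
The inclusion $\supseteq$ is clear. Describe $\corner(T)$ by finitely many rational inequalities, using $0x\geq1$ if it is empty. It suffices to find a suitable $\lambda_0$ for one such inequality $cx\geq\delta$.

Whether or not $\corner(T)$ is empty, we have $\min\{cr: Ar=0,\ r_j\geq0 \text{ for } j\notin T\}=0$. Take strictly complementary optimal solutions $r\in\Z^n$ and $u\in\Q^m$. Put $\gamma=c-uA$, $\gamma_0=\delta-ub$, and $W=\{j\in[n]:\gamma_j=0\}$. Then
$$\gamma\geq0,\qquad T\subseteq W,\qquad r_j>0 \text{ for } j\in W\setminus T,\qquad r_j=0 \text{ for } j\notin W.$$
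When $Ax=b$, the inequalities $cx\geq\delta$ and $\gamma x\geq\gamma_0$ are equivalent. We show that the second one is valid for $X_\lambda$.

Suppose that $(x,y)\in X_\lambda$ has $\gamma x<\gamma_0$. Then $0\leq x_j<\gamma_0/\gamma_j$ for $j\notin W$. Let $V$ be the span of the columns in $W$. The distance from $\lambda A'y=b-Ax$ to $V$ is then bounded by a constant that does not depend on $\lambda$, $x$, or $y$. The orthogonal projection of $A'\Z^k$ onto $V^\perp$ is generated by finitely many rational vectors, so it is discrete. For all sufficiently large $\lambda$, this forces $A'y\in V$.

The group $A'\Z^k\cap V$ has finitely many generators, and each is a rational combination of the columns in $W$. Let $\lambda_0$ be a sufficiently large common denominator of the coefficients. If $\lambda_0$ divides $\lambda$, then $\lambda A'y=Aw$ for some $w\in\Z^n$ supported on $W$. For a large integer $s$, the point $x'=x+w+sr$ is a mixed-integer point of $P(T)$. But $\gamma x'=\gamma x<\gamma_0$, contradicting the validity of $cx\geq\delta$ for $\corner(T)$.
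\end{proof}

\begin{theorem}\label{thm:kcolumns}
Every extension $Q$ of $P$ by $k$ columns satisfies $\Cor(Q)|_P\supseteq\Cor_k(P)$, and some extension by $k$ columns attains equality.
\end{theorem}

\begin{proof}
A basis $B'$ of $Q$ contains an independent set $T\subseteq[n]$ of size $\max(m-k,0)$. Since $P(T)\times\{0\}\subseteq Q(B')$, the corner polyhedron of $B'$ contains $\corner(T)\times\{0\}$. This proves the inclusion.

For equality we may assume $k\leq m$, by Lemma~\ref{lem:lifting}. Choose $A'\in\Q^{m\times k}$ whose columns complete every independent set $T$ of size $m-k$ to a basis. This only requires avoiding the zeros of finitely many nonzero polynomials. Choose $\lambda$ so that Lemma~\ref{lem:scaling} holds for all these $T$ at once. In $Q=P[\lambda A']$, the basis formed by $T$ and the new variables has corner polyhedron $\conv(X_\lambda)$. Hence $\Cor(Q)|_P\subseteq\corner(T)$ for each $T$.
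\end{proof}

\subsection{A Helly-Type Theorem for Mixed-Integer Hulls}

It remains to find out when $\Cor_k(P)=P_I$. In this subsection, let
$$\Lambda:=\Z^p\times\R^q,\qquad t(p,q):=(q+1)2^p-p-q .$$
The function $t$ is at least $1$ and is nondecreasing in both arguments. We use the mixed-integer Helly theorem (\cite{Hof79}, \cite{AW12}): if finitely many convex sets have no common point in $\Lambda$, then some subfamily of at most $(q+1)2^p$ of them has none.

\begin{theorem}\label{thm:helly}
Let $\mathcal H$ be a finite family of closed halfspaces in $\R^{p+q}$. Then
$$\conv\Big(\Lambda\cap\bigcap_{H\in\mathcal H}H\Big)=\bigcap_{\substack{\mathcal H'\subseteq\mathcal H\\ |\mathcal H'|\leq t(p,q)}}\conv\Big(\Lambda\cap\bigcap_{H\in\mathcal H'}H\Big).$$
\end{theorem}

The saving of $p+q$ over the Helly number comes from the $p+q$ affinely independent points on a facet of the hull. The first step of the proof deals with hulls of low dimension, which have no such facet.

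\begin{proof}
Let $z$ lie outside the left side, and let $H_1,\dots,H_s$ be a minimal subfamily whose mixed-integer hull misses $z$. We show that $s\leq t(p,q)$, and we may assume $s\geq2$. For each $i$, the point $z$ is a convex combination of finitely many points of $\Lambda\cap\bigcap_{j\neq i}H_j$. Fix a compact box $R$ that contains all these points.

For any $s$-tuple of closed halfspaces, again written $H_1,\dots,H_s$, put
$$K:=\conv\Big(\Lambda\cap R\cap\bigcap_jH_j\Big),\qquad X_i:=\Lambda\cap R\cap\bigcap_{j\neq i}H_j .$$
Each $X_i$ is a finite union of disjoint polytopes, one for each value of the integer coordinates, which we call its \emph{fibers}. Likewise, $K$ is a polytope. Call the tuple \emph{critical} if $z\notin K$ and $z\in\conv(X_i)$ for all $i$. The original tuple is critical. Choose a critical tuple with $\dim K$ as large as possible, where $\dim\emptyset=-1$, and let $E:=\aff(K\cup\{z\})$.

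\medskip\noindent\emph{Step 1: $z\in\conv(X_i\cap E)$ for every $i$.}
Write $H_i=\{x:ax\leq\beta\}$, and let
$$\Omega:=\big\{(a',\beta'): z\in\conv\{x\in X_i: a'x\leq\beta'\}\big\}.$$
This set is closed, by Carath\'eodory's theorem and the compactness of $X_i$, and it does not contain $(a,\beta)$. We can thus take $\beta_0$ slightly larger than $\beta$, and then $a'\neq0$ close to $a$, such that $(a',\beta_0)\notin\Omega$ and $a'x\leq\beta_0$ on $R\cap H_i$. We may also require that $a'$ take distinct values at all the vertices of all the fibers of $X_i$. Since $z\in\conv(X_i)$, there is a least $\beta^*$ with $(a',\beta^*)\in\Omega$, and $\beta^*>\beta_0$.

For $\beta_0\leq\beta'<\beta^*$, replace $H_i$ by $\{x:a'x\leq\beta'\}$. This leaves $X_i$ unchanged and can only enlarge $K$ and the other sets $X_j$, while $z$ stays outside $K$. The new tuple is critical, so by maximality $\aff K$ does not change. Hence every $x\in X_i$ with $a'x<\beta^*$ lies in $\aff K$.

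If a fiber contains such a point, then all its points with $a'x\leq\beta^*$ are limits of such points, and they lie in $\aff K$ too. Any other fiber meets $\{a'x\leq\beta^*\}$ in at most a vertex, and by the choice of $a'$ at most one of them meets it. Thus $z$ is a convex combination of points of $X_i\cap\aff K$ and at most one further point $w\in X_i$. If $w$ has positive weight, then $w\in\aff(K\cup\{z\})=E$. This completes Step 1.

\medskip\noindent\emph{Step 2: a minimal family of $s+\dim E$ convex sets.}
The polytope $K$ is nonempty, since otherwise $E=\{z\}$ and Step 1 would give $z\in X_1\cap X_2\subseteq K$. So $\ell:=\dim E\geq1$, and $K$ has dimension $\ell$ or $\ell-1$. There is an affine function $g$ on $E$, with $g\leq0$ on $K$ and $g(z)>0$, that vanishes at $\ell$ affinely independent vertices $w^1,\dots,w^\ell$ of $K$. In the first case it comes from a facet inequality of $K$ violated by $z$, and in the second from the equation of $\aff K$. Let $\mu_1,\dots,\mu_\ell$ be the barycentric coordinates on $\{g=0\}$ with respect to these vertices, and define
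$$Y_j:=\{x\in E: g(x)>0\}\cup\{x\in E: g(x)=0,\ \mu_j(x)=0\}.$$
Each $Y_j$ is convex. Since the $\mu_j$ sum to one, $\bigcap_jY_j=\{x\in E:g(x)>0\}$.

Consider the $s+\ell$ convex sets $E\cap R\cap H_1,\dots,E\cap R\cap H_s,Y_1,\dots,Y_\ell$. They have no common point in $\Lambda$, because $g\leq0$ on $K$. If $Y_j$ is omitted, then $w^j$ is a common point. If $E\cap R\cap H_i$ is omitted, then Step 1 and $g(z)>0$ give a point of $X_i\cap E$ with $g>0$, and this is a common point.

\medskip\noindent\emph{Step 3: counting.}
By Step 1, $E$ is the affine hull of $\Lambda\cap E$. Translate by a point of $\Lambda\cap E$, so that $E$ is a linear space. Let $E_0=E\cap(\{0\}\times\R^q)$ have dimension $q'\leq q$. The projection of $\Lambda\cap E$ to $\Z^p$ is a lattice of some rank $p'\leq p$. Lifting a basis of this lattice to $\Lambda\cap E$ and adding a basis of $E_0$ identifies $E$ with $\R^{p'+q'}$ and $\Lambda\cap E$ with $\Z^{p'}\times\R^{q'}$. The mixed-integer Helly theorem in $E$ now gives $s+p'+q'\leq(q'+1)2^{p'}$. Hence $s\leq t(p',q')\leq t(p,q)$.
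\end{proof}

The next lemma shows that $t(p,q)$ cannot be lowered.

\begin{lemma}\label{lem:sharp}
Suppose that $t:=t(p,q)\geq2$. There is a system of inequalities with integer coefficients, including nonnegativity of all variables, that defines a full-dimensional polytope in $\R^{p+q}$ with the following property. Some point $z$ of the polytope lies outside its mixed-integer hull, but inside the mixed-integer hull of every subsystem with fewer than $t$ inequalities.
\end{lemma}

\begin{proof}
Let $d=p+q$. We construct a bounded system and a nonconstant affine function $g$ such that:
\begin{enumerate}
\item[(i)] $g\leq0$ at all solutions in $\Lambda$, with equality at $d$ affinely independent ones $w^1,\dots,w^d$;
\item[(ii)] there are $v^1,\dots,v^t\in\Lambda$ with $g(v^i)>0$ such that no inequality is violated by two of them.
\end{enumerate}
This suffices. Every point $z$ with $g(z)>0$ that is close enough to the barycenter of the $w^j$ lies in all the simplices $\conv(w^1,\dots,w^d,v^i)$. A subsystem with fewer than $t$ inequalities is satisfied by some $v^i$, so its hull contains $z$. As $t\geq2$, all these points $z$ satisfy each single inequality, so the polytope contains them and is full-dimensional.

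\medskip\noindent\emph{Case $q=0$.} Let $V_p=(\{0,1\}^p\setminus\{0\})\cup\{2e^1\}$. We have $V_1=\{1,2\}$ and $V_p=(V_{p-1}\times\{0\})\cup(\{0,1\}^{p-1}\times\{1\})$. By induction, $V_p$ is both the set of vertices and the set of integer points of $\conv(V_p)$. Let $g(x)=\sum_jx_j-1$ and $w^j=e^j$, and let the $v^i$ be the other $2^p-p$ points of $V_p$. The system consists of $x\geq0$, a description of $\conv(V_p)$, and for each $i$ an inequality that cuts off $v^i$ and no other point of $V_p$.

\medskip\noindent\emph{Case $q\geq1$.} Write the variables as $(x,y)\in\Z^p\times\R^q$, and let $g=\sum_ly_l$. To each $v\in\{0,1\}^p$ attach the following inequalities in $y$:
$$\begin{array}{ll}
g\leq0 & \text{if } v=0,\\
y_l\leq0 \text{ for } l=1,\dots,q & \text{if $v$ is a unit vector},\\
y_l\leq1 \text{ for } l=1,\dots,q, \text{ and } g\geq q+1\quad & \text{otherwise.}
\end{array}$$
There are $1+pq+(q+1)(2^p-p-1)=t$ of them in all. Each group implies $g\leq0$, the third because it is infeasible. Each inequality has a witness $y$ with $g>0$ that violates it and no other inequality of its group. The witnesses are $e^1$ in the first group, $e^l$ in the second, and $\mathbf 1+e^l$ and $\mathbf 1$ in the third.

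Impose $x\in[0,1]^p$ and $y\in[-2,2]^q$, and replace each inequality $\alpha y\leq\beta$ attached to $v$ by
$$\alpha y\leq\beta+L\Big(\sum_{j:\,v_j=0}x_j+\sum_{j:\,v_j=1}(1-x_j)\Big),$$
where the integer $L$ is so large that $\alpha y\leq\beta+L$ on $[-2,2]^q$. The $t$ points $(v,y)$, with $y$ a witness for the group of $v$, satisfy (ii). The points $(0,0)$, $(e^j,0)$ for $j=1,\dots,p$, and $(0,e^l-e^1)$ for $l=2,\dots,q$ give (i). Finally, add $2$ to each $y_l$ to make all variables nonnegative.
\end{proof}

\subsection{The Exact Number of Columns}

Let $d=n-m$. We say that $P$ has \emph{type} $(p,q)$ if
$$q=\dim\{r: Ar=0,\ r_j=0 \text{ for } j\in I\}\quad\text{and}\quad p=d-q.$$
A pure integer system has type $(d,0)$. If the affine space $\{x:Ax=b\}$ contains a mixed-integer point, then a rational affine bijection onto $\R^d$ carries its mixed-integer points onto $\Z^p\times\R^q$. Define $\kappa(0,q):=0$ and
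$$\kappa(p,q):=t(p,q)-(p+q)=(q+1)2^p-2(p+q)\quad\text{for } p\geq1 .$$
We have $\kappa(1,q)=0$, and $\kappa$ is nondecreasing in both arguments.

\begin{theorem}\label{thm:threshold}
The hereditary hull of the corner closure is the mixed-integer hull. More precisely:
\begin{enumerate}
\item[(a)] Every system $P$ of type $(p,q)$ has an extension $Q$ by $\min(m,\kappa(p,q))$ columns such that $\Cor(Q)|_P=P_I$.
\item[(b)] If $\kappa(p,q)>0$, there is a polytope $P$ of type $(p,q)$, pure integer when $q=0$, such that $\Cor(Q)|_P\neq P_I$ for every extension $Q$ by fewer than $\kappa(p,q)$ columns.
\end{enumerate}
\end{theorem}

\begin{proof}
The first sentence follows from (a) and Theorem~\ref{thm:hull}. Write $\kappa=\kappa(p,q)$.

(a) By Theorem~\ref{thm:kcolumns} and the identity $\Cor_m(P)=P_I$, it suffices to prove $\Cor_\kappa(P)=P_I$ when $\kappa<m$. If $Ax=b$ has no mixed-integer solution, both sides are empty. Otherwise, identify its solution set with $\R^d$ and the mixed-integer solutions with $\Lambda=\Z^p\times\R^q$.

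Let $z\in P\setminus P_I$, and let $J\subseteq[n]$ be minimal such that $z\notin\corner([n]\setminus J)$. Let $L$ be the rational linear space of directions along which all the $x_j$, $j\in J$, are constant. The image of $\Lambda$ in $\R^d/L$ is linearly isomorphic to $\Z^{p'}\times\R^{q'}$, where $p'\leq p$, $q'\leq q$, and $p'+q'=d-\dim L$. Since $L$ is spanned by vectors of $\Lambda$, the mixed-integer hull of any subset of the constraints $x_j\geq0$, $j\in J$, is invariant under $L$. It is therefore the preimage of the corresponding hull in $\R^d/L$. Theorem~\ref{thm:helly}, applied in $\R^d/L$, gives $|J|\leq t(p',q')$. Also $p'\geq1$, for otherwise $\corner([n]\setminus J)$ would be the polyhedron $P([n]\setminus J)$, which contains $z$.

Add $\dim L$ indices to $J$ to obtain a set $J'$ on which no nonzero vector of $\ker A$ vanishes. Then
$$|J'|\leq t(p',q')+d-p'-q'=d+\kappa(p',q')\leq d+\kappa .$$
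Enlarge $J'$ to size exactly $d+\kappa$. Its complement $T$ is independent and has size $m-\kappa$, and $z\notin\corner(T)$. Hence $z\notin\Cor_\kappa(P)$.

(b) Put the system of Lemma~\ref{lem:sharp} in standard form by adding a slack variable to each inequality other than the sign constraints. Declare the slacks integer if $q=0$ and continuous otherwise. The resulting system $P$ has type $(p,q)$, and its sign constraints are the inequalities of the lemma. For $k<\kappa$, each relaxation in the definition of $\Cor_k(P)$ keeps at most $d+k<t(p,q)$ of them. Hence $z\in\Cor_k(P)\setminus P_I$, and Theorem~\ref{thm:kcolumns} completes the proof.
\end{proof}

\begin{corollary}[Corner closure]
The identity $\Cor(Q)|_P=\Cor(P)$ holds for all systems $P$ of type $(p,q)$ and all their extensions $Q$ if and only if $p\leq1$ or $(p,q)=(2,0)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:threshold}(a) and Lemma~\ref{lem:lifting}, the identity holds for all extensions of $P$ exactly when $\Cor(P)=P_I$. By Theorem~\ref{thm:threshold}, this is the case for all $P$ of type $(p,q)$ exactly when $\kappa(p,q)=0$. Finally, $\kappa(2,q)=2q$ and $\kappa(3,0)=2$.
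\end{proof}

In particular, the corner closure commutes with passing to any face of a system with $n-m\leq3$. The four-dimensional simplex of Example~\ref{ex:knapsack} is thus a counterexample of least dimension.

\begin{remark}
The hull is the same if only feasible bases are used. Apply Lemma~\ref{lem:scaling} with $T=\emptyset$ and with a diagonal $m\times m$ matrix $A'$ whose diagonal entries are $\pm1$ and satisfy $A'b\geq0$. The new variables then form a feasible basis whose corner polyhedron meets $y=0$ in $P_I$.
\end{remark}

\section{Concluding Remarks}

The two ways in which a procedure can fail to be hereditary lead to different outcomes. When a polyhedron always cuts into its faces at least as deeply as they cut into themselves, there is a canonical repair, and for Gomory's fractional, mixed-integer, and corner cuts it is the Chv\'atal closure, the split closure, and the mixed-integer hull. For the mixed-integer Chv\'atal and $+$-cut closures, where a face can cut more deeply, there is no weakest repair. This gives one account of the difference, noted by \cite{CP26}, between the pure and the mixed-integer Chv\'atal closure: the former is a hereditary hull, while the latter does not have one.

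We determined the number of new columns needed for fractional cuts and for the corner closure from all bases. We do not know the corresponding number for mixed-integer cuts, or for the corner closure from feasible bases. It would also be interesting to identify the hull of the one-row corner closure for unbounded systems, where the aggregation argument of Corollary~\ref{cor:row} does not apply.

\end{document}
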